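# Learning sparse mixtures of rankings without knowing the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** De, O'Donnell and Servedio learn a mixture of $k$ rankings of $n$ items in time $n^{O(\log k)}$, provided that all components undergo the same noise and the learner is told what it is. We show that neither assumption is needed once $n\ge Ck\log k$. Each component may have its own unknown noise, from no parametric family, as long as that noise is invariant under relabeling and not too destructive. For example, it suffices that it leave $C\sqrt n\log^2k$ items in place on average. We find the central rankings in time $n^{O(\log k)}$ by decoding a sparse function on $S_n$ from its Fourier coefficient at a *single* irreducible representation. We also determine how many components unknown noise can tolerate. Identifiability ends at $(1+o(1))n^2/2$ components for noise with positive eigenvalues, and at $(1+o(1))n^2/4$ for noise with nonzero eigenvalues.

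## 1 Introduction

Suppose that a survey asks people to rank $n$ items. The respondents fall into at most $k$ groups. Group $i$ makes up a fraction $w_i$ of the population and has a central ranking $\sigma_i\in S_n$. Its members report $\xi\sigma_i$, where $\xi$ is a random perturbation. The task is to find the central rankings from the pooled reports.

De, O'Donnell and Servedio [DOS21] do this in time $n^{O(\log k)}$ for three noise models. Their algorithm divides by the Fourier transform of the noise, so the noise must be known and must be the same in every group. All three of their models are class functions, a property that they use to compute eigenvalues. We ask whether this property is enough by itself:

> Can the central rankings be learned when each group has its own unknown class function as noise?

On an abelian group the answer is no even for $k=1$, because the center can be absorbed into the noise. On $S_n$ the answer is yes.

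### 1.1 The noise that we allow

A *noise* is any probability distribution $\mathcal K$ on $S_n$ that is constant on conjugacy classes. The models of [DOS21] are three examples.

**(A) Symmetric noise** picks $j$ with probability $p_j$ and uniformly permutes a uniformly random set of $j$ items.

**(B) Heat kernel noise** is a product of $\mathrm{Poisson}(t)$ uniformly random transpositions.

**(C) Cayley–Mallows noise** $\mathcal M_\theta$ gives $\xi$ probability proportional to $q^{\mathrm{cycles}(\xi)}$, where $q=e^\theta>1$.

For a partition $\lambda\vdash n$, write $\rho_\lambda,\chi_\lambda,d_\lambda$ for the irreducible representation, its character and its dimension. Put $\widehat g(\lambda)=\sum_\sigma g(\sigma)\rho_\lambda(\sigma)$. For a noise $\mathcal K$, the matrix $\widehat{\mathcal K}(\lambda)$ is the identity times the *eigenvalue*
$$c_\lambda(\mathcal K)=\mathbf E_{\xi\sim\mathcal K}[\chi_\lambda(\xi)]/d_\lambda .$$

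A *$k$-mixture* is a distribution $P=\sum_i w_i\,\mathcal K_i*\mathbf 1_{\sigma_i}$ with at most $k$ terms. Here the *centers* $\sigma_i$ are distinct, $\mathbf 1_\sigma$ is the point mass at $\sigma$, the weights are positive, and each $\mathcal K_i$ is a noise. Thus
$$\widehat P(\lambda)=\widehat{g_\lambda}(\lambda),\qquad\text{where}\quad g_\lambda=\sum_i w_i\,c_\lambda(\mathcal K_i)\,\mathbf 1_{\sigma_i}.\tag{1}$$

### 1.2 Our results

Throughout, $k\ge4$, logarithms are to base 2, and $C$ is a sufficiently large absolute constant. A function is *$k$-sparse* if it is nonzero at no more than $k$ points. Our main theorem assumes only that one eigenvalue of each noise is not too small.

**Theorem 1 (Algorithm for unknown noise).** *Let $n\ge Ck\log k$. There is an explicit partition $\lambda=\lambda(n,k)$ with $\lambda_1\ge n-C\log k$ for which the following holds. Let $P$ be a $k$-mixture with $w_i\ge\varepsilon$ and $|c_\lambda(\mathcal K_i)|\ge\gamma$ for all $i$. Given $k,\varepsilon,\gamma,\delta$ and*
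$$k^{O(\log k)}(\varepsilon\gamma)^{-2}\log(n/\delta)$$
*samples from $P$, one can find the set of centers exactly, with probability $1-\delta$, in time $\mathrm{poly}(n^{\log k},1/\varepsilon,1/\gamma,\log(1/\delta))$. If the $\mathcal K_i$ are all equal, one also obtains the weights with $\ell_1$ error at most $\varepsilon$.*

No separation between centers is assumed. When the noises differ, $P$ need not determine the weights, since a uniform part can be moved from one component to another.

**Corollary 2.** *Let $n\ge Ck\log k$ and $w_i\ge\varepsilon$. The centers can be found in time $\mathrm{poly}(n^{\log k},1/\varepsilon,\log(1/\delta))$ if each $\mathcal K_i$ is of one of the following kinds, even when the learner is not told which:*

1. *an arbitrary noise with at least $C\sqrt n\log^2k$ fixed points in expectation;*
2. *symmetric noise with $\sum_{j\le n-C\log k}p_j\ge n^{-O(\log k)}$;*
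3. *heat kernel noise with $t=O(n\log n)$.*

For Cayley–Mallows noise we recover all the parameters.

**Theorem 3 (Unknown and unequal Cayley–Mallows parameters).** *Let $n\ge Ck\log k$, $w_i\ge\varepsilon$ and $\mathcal K_i=\mathcal M_{\theta_i}$. Suppose that each $e^{\theta_i}$ is at distance at least $\eta\in(0,1/2]$ from every integer in $[1,C\log k]$. Given $k,\varepsilon,\eta,\delta$, one can find the centers, and every $w_i$ and $e^{-\theta_i}$ to within $\varepsilon$, with probability $1-\delta$, in time*
$$\mathrm{poly}\Big(n^{\log k},\,1/\varepsilon,\,\log(1/\delta),\,\eta^{-\sqrt{\log k/\log\log k}}\Big).$$

For one known $\theta$, [DOS21] prove an upper bound in which $1/\eta$ has exponent $O(\sqrt{\log k})$, and a lower bound in which it has exponent $\Omega(\sqrt{\log k/\log\log k})$. Their hard instances use few items, but they extend to every larger $n$, because the Chinese restaurant process adds a new fixed item to all centers given only the samples. So the exponent in Theorem 3 has the optimal order.

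These results rest on a robust and algorithmic form of the following fact.

**Theorem 4 (One Fourier coefficient suffices).** *Let $n\ge Ck\log k$ and $\lambda=\lambda(n,k)$. The matrices $\rho_\lambda(\sigma)$ of any $2k$ distinct permutations are linearly independent. This fails for every partition whose first row has length at least $n-\log k$.*

Unlike in [DOS21], some bound on $k$ in terms of $n$ is necessary. Call a noise *positive* if all its eigenvalues are positive, and *invertible* if they are all nonzero. Heat kernel noise is positive, and $\mathcal M_\theta$ is invertible when $e^\theta$ is not an integer.

**Theorem 5 (Identifiability threshold).** *Let $k_{\rm pos}(n)$ be the largest $k$ such that any two $k$-mixtures with positive noises that are equal as distributions have the same centers. Define $k_{\rm inv}(n)$ in the same way for invertible noises. Then*
$$k_{\rm pos}(n)=\big(\tfrac12+o(1)\big)n^2,\qquad k_{\rm inv}(n)=\big(\tfrac14+o(1)\big)n^2 .$$

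### 1.3 Relation to prior work

The closest work is [DOS21], which handles common, known noise with no restriction on $k$. We keep their plan of first computing marginals and then extending prefixes. Their method for computing marginals is unavailable here.

**Mixtures of rankings.** For the Mallows model with Kendall distance, Awasthi et al. [ABSV14] learn two components, and Liu and Moitra [LM18] learn any constant number. Both allow unknown and unequal noise parameters. Mao and Wu [MW22] obtain sample complexity logarithmic in $n$ for fixed $k$ and a common parameter. These results concern a one-parameter family of distributions that are not class functions, so they are incomparable with ours.

**Unknown noise and partial Fourier data.** On the real line, mixtures of two or three translates of one unknown symmetric distribution were studied in [BMV06, HWH07]. Jagabathula and Shah [JS11] recover a sparse nonnegative function on $S_n$ from its transform at one *permutation* representation, under conditions that hold for random instances. Such a representation contains several irreducibles, which unknown noise rescales separately. Theorem 4 uses one irreducible and holds in the worst case.

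### 1.4 Our techniques

The sparse function $g_\lambda$ in (1) changes with $\lambda$ in an unknown way. We therefore work with one partition $\lambda=(n-\ell,\mu)$, consisting of a long first row above a diagram $\mu$ with $\ell=O(\log k)$ cells.

First, medians and sparsity turn $\widehat g(\lambda)$ into local data. For each pair of small sets $A,B$, we learn the $g$-weighted sum of $\chi_\mu$ over the bijections $A\to B$ that the support of $g$ induces.

Second, we choose $\mu$ so that these sums determine the weight of each bijection. The obvious choice, a diagram containing every partition of $|A|$, has order $\log k\log\log k$ cells. We use a smaller diagram that supports an approximate point mass. This point mass is a low-degree polynomial times a rapidly decaying function, an idea from noisy population recovery [LZ15, DST16]. Decoding then follows the coherence argument of compressed sensing [DE03].

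For Theorem 5 we instead choose $\lambda$ at random and apply Kerov's central limit theorem. Appendix A lists the standard facts (R1)–(R6) that we use.

### 1.5 Discussion and future work

Our algorithm handles $k$ up to order $n/\log n$, whereas identifiability persists up to order $n^2$. We do not know an efficient algorithm in between. We also do not know the exact values of the thresholds in Theorem 5.

## 2 Algorithmic recovery of signed sparse functions

A *pattern* $J$ of order $r$ prescribes the values of $r$ coordinates of a string. The *marginal* $g[J]$ is the sum of $g$ over the strings that satisfy $J$. We view permutations as strings in $[n]^n$, and contradictory conjunctions of patterns have marginal zero. Put
$$m=\lceil3\log k\rceil .$$
Eigenvalues may have either sign, so we need a signed version of the recovery procedure in [DOS21].

**Proposition 6.** *Let $g:S_n\to\mathbb R$ be $k$-sparse, with $k\le n$, and let its nonzero values have magnitude at least $\beta$. Put $\Lambda=k^{\log k}$. From all marginals of order at most $m$, given to within $\zeta=\beta/(8\Lambda^5)$, one can find the support of $g$ and approximate $g$ with $\ell_1$ error at most $\beta/4$. The time is polynomial in $n^{\log k}$ and the input length.*

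### 2.1 A structural lemma

The following argument is the partial identification method of Wigderson and Yehudayoff [WY12].

**Lemma 7.** *If $g:[n]^r\to\mathbb R$ is $k$-sparse and $|g[J]|\le\zeta$ for all $J$ of order at most $\log k$, then $\|g\|_\infty\le k^{\log k}\zeta$.*

*Proof.* Call $J$ *balanced* if at most $k/2^{|J|}$ support points satisfy it. The empty pattern is balanced. For each support point $x$, choose a balanced pattern $J_x$ of largest order that $x$ satisfies. Then $|J_x|\le L:=\lfloor\log k\rfloor$.

Suppose that another support point $y$ satisfies $J_x$, and choose $i$ with $x_i\ne y_i$. Extending $J_x$ at coordinate $i$ by $x_i$ or by $y_i$ gives two patterns with no common solution, so one of them is balanced. By maximality it is the second. Hence $|J_y|>|J_x|$.

Now $|g(x)|$ is at most $\zeta$ plus the sum of $|g(y)|$ over at most $k-1$ such points $y$. Downward induction on $|J_x|$ gives $|g(x)|\le k^{L-|J_x|}\zeta$. ∎

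### 2.2 Proof of Proposition 6

Call a pattern $I$ *live* if some support point satisfies it. Apply Lemma 7 to the restriction of $g$ to $I$. It shows that
$$\max_{|J|\le\log k}|g[I\wedge J]|$$
is at least $\beta/\Lambda$ if $I$ is live, and it is zero otherwise. So we can decide whether $I$ is live once we know these marginals to within $\beta/(4\Lambda)$. For $|I|=1$ they are given. We therefore know the at most $k$ values that the support takes in each coordinate.

Suppose we know the live prefixes of length $r-1$. Appending the possible values of coordinate $r$ gives a set $X$ of at most $k^2$ strings that contains all live prefixes of length $r$.

Fix $J$ of order at most $\log k$. The function $g_J(x)=g[x\wedge J]$ on $[n]^r$ is supported on $X$. Its marginals of order at most $2\log k$ are marginals of $g$ of order at most $m$. By linear programming, find a function supported on $X$ that matches their estimates to within $\zeta$. Lemma 7, with $k^2$ in place of $k$, shows that it differs from $g_J$ pointwise by at most $2\zeta\Lambda^4=\beta/(4\Lambda)$.

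Doing this for every $J$ identifies the live prefixes of length $r$. At $r=n$ we have the support, and $J=\emptyset$ gives each value to within $\beta/(4\Lambda)\le\beta/(4k)$. ∎

## 3 A small diagram that detects sparse functions

Since $k$ is only an upper bound, in Sections 3–6 we may assume that it exceeds a large absolute constant, at the cost of increasing $C$. The goal of this section is the following.

**Proposition 8.** *There is an explicit diagram $\mu^{(k)}$ with $m\le|\mu^{(k)}|=O(\log k)$, whose diagonals each have $O(\sqrt{\log k/\log\log k})$ cells, such that the following holds. Let $\mu\supseteq\mu^{(k)}$ and $j\le m$, and let $\chi$ be the restriction of $\chi_\mu$ to $S_j$. If $G:S_j\to\mathbb R$ is $k$-sparse and $\chi*G$ is given pointwise to within $\zeta$, then a linear program of size $\mathrm{poly}(j!)$ finds $G$ with $\ell_1$ error at most $8k\,j!\,\zeta$.*

### 3.1 Setup

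Let
$$N=\lceil7\log k/\log\log k\rceil,\qquad h=\lfloor N^{1/3}\rfloor,\qquad u=\lceil m/h\rceil,\qquad M=hu.$$
Let $R\vdash M$ be the rectangle with $h$ rows of length $u$. Define $\mu^{(k)}$ to be the set of cells $(i,j)$ for which $[i]\times[j]$ has at most $N$ cells outside $R$. This is a Young diagram, and it contains every diagram with at most $N$ cells outside $R$.

A cell of $\mu^{(k)}$ with $j>u$ satisfies $i(j-u)\le N$, and one with $i>h$ satisfies $(i-h)j\le N$. Hence
$$m\le M\le|\mu^{(k)}|\le M+2N(1+\ln N)=O(\log k).$$
If a diagonal has $t>h$ cells, then $(t,t)\in\mu^{(k)}$, so $(t-h)t\le N$. Every diagonal therefore has at most $h+\sqrt N$ cells.

**Lemma 9.** *For each $j\le m$ there is a real linear combination $\psi$ of the characters $\chi_\nu$ with $\nu\vdash j$ and $\nu\subseteq\mu^{(k)}$, such that $\psi(\mathrm{id})=1$ and $|\psi(\pi)|\le1/(4k)$ for all $\pi\ne\mathrm{id}$.*

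*Proof.* By branching (R2), it is enough to construct $\psi$ on $S_M$ and restrict it. Let $s(\pi)$ be the number of points moved by $\pi$, and put
$$\psi(\pi)=p(s(\pi))\,\frac{\chi_R(\pi)}{d_R},\qquad p(s)=\prod_{i=1}^N\Big(1-\frac si\Big).$$

We first check which characters occur. The factor $p(s(\pi))$ has degree $N$ in the number $f$ of fixed points. It is therefore a combination of the functions $f(f-1)\cdots(f-r+1)$ with $0\le r\le N$. Such a function is the character induced from the trivial character of $S_{M-r}$. Its product with $\chi_R$ is obtained by restricting $\chi_R$ to $S_{M-r}$ and inducing back. By (R2), each constituent arises from $R$ by removing $r$ cells and adding $r$ cells, so it lies inside $\mu^{(k)}$.

Next we bound the values. We have $\psi(\mathrm{id})=1$, and $\psi(\pi)=0$ when $1\le s(\pi)\le N$. Let $s=s(\pi)>N$. Then $|p(s)|=\binom{s-1}N\le2^s$.

Apply the Murnaghan–Nakayama rule (R4) to the at most $s/2$ nontrivial cycles of $\pi$. A diagram with at most $h$ rows has at most $h$ rim hooks of a given length. The diagram that remains has dimension at most $h^{M-s}$, since a standard tableau is determined by the row of each entry. So $|\chi_R(\pi)|\le h^{M-s/2}$.

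On the other hand, the hook length formula gives
$$d_R=M!\prod_{i=0}^{h-1}\frac{i!}{(u+i)!}\ \ge\ \frac{M!}{u!^h}\,M^{-h(h-1)/2}\ \ge\ h^M(M+1)^{-h^2}.$$
The last step holds because $M!/u!^h$ is the largest of at most $(M+1)^h$ multinomial coefficients with sum $h^M$. Since $h\ge4$, we obtain
$$|\psi(\pi)|\le(M+1)^{h^2}\big(2/\sqrt h\big)^{N}=2^{-(1/6-o(1))N\log N}=k^{-7/6+o(1)}\le\frac1{4k}.\qquad∎$$

### 3.2 Proof of Proposition 8

By (R2), $\chi=\sum_\nu n_\nu\chi_\nu$ with $n_\nu\ge1$ for every $\nu\vdash j$ inside $\mu$. Write $\psi=\sum_\nu\psi_\nu\chi_\nu$. Since $|\psi|\le1$, orthonormality gives $|\psi_\nu|\le1$. By (R1),
$$\psi=\omega*\chi,\qquad\text{where}\quad \omega=\sum_{\nu\subseteq\mu^{(k)}}\frac{\psi_\nu d_\nu}{j!\,n_\nu}\chi_\nu\quad\text{and}\quad\|\omega\|_\infty\le\sum_\nu\frac{d_\nu^2}{j!}\le1 .$$

Let $\widetilde G$ have least $\ell_1$ norm among the functions whose convolution with $\chi$ matches the data to within $\zeta$. Put $D=\widetilde G-G$. Then $\|\chi*D\|_\infty\le2\zeta$, so $\|\psi*D\|_\infty\le2\zeta\, j!$. By Lemma 9,
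$$\|D\|_\infty\le2\zeta\,j!+\|D\|_1/(4k).$$
Because $\|\widetilde G\|_1\le\|G\|_1$, at least half of $\|D\|_1$ lies on the support of $G$. Therefore
$$\|D\|_1\le2k\|D\|_\infty\le4k\zeta\,j!+\|D\|_1/2,$$
which gives the claimed bound. ∎

## 4 Computing marginals from one Fourier coefficient

Fix $\mu\supseteq\mu^{(k)}$ with $\ell:=|\mu|\le|\mu^{(k)}|+1$. Assume $n\ge4k\ell$, and let $\lambda=(n-\ell,\mu)$. All tuples below have distinct entries in $[n]$.

For tuples $A=(a_t)$ and $B=(b_t)$ of length $j\le\ell$, define
$$\phi_{A,B}(\sigma)=\begin{cases}\chi_\mu(\pi)&\text{if }\sigma(a_t)=b_{\pi(t)}\text{ for all }t,\text{ where }\pi\in S_j\subseteq S_\ell,\\0&\text{if }\sigma\text{ does not map the set }A\text{ onto the set }B.\end{cases}$$
For disjoint $\ell$-tuples $A,A'$ and $I\subseteq[\ell]$, let $A^I$ be $A$ with $a_t$ replaced by $a'_t$ for each $t\in I$. Our statistics are
$$\Phi_{A,A',B}=\sum_{I\subseteq[\ell]}(-1)^{|I|}\phi_{A^I,B}.$$
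The sets $A^I$ are distinct, so at most one term is nonzero at any $\sigma$. Hence $|\Phi_{A,A',B}|\le d_\mu\le\ell!$.

**Proposition 10.** *Let $g$ be $k$-sparse, and put $F(A,A',B)=\sum_\sigma g(\sigma)\Phi_{A,A',B}(\sigma)$.*

1. *Each value of $F$ is a linear function of $\widehat g(\lambda)$. If $g=g_\lambda$ as in (1), it equals $\mathbf E_{\pi\sim P}[\Phi_{A,A',B}(\pi)]$.*
2. *From all values of $F$, given to within $\zeta$, one can compute all marginals of $g$ of order at most $m$ to within $k^{O(\log k)}\zeta$. The time is polynomial in $n^{\log k}$ and the input length.*

### 4.1 Proof of part 1

**Claim 11.** *Let $\tau_1,\dots,\tau_r$ be disjoint transpositions, and let $\kappa\vdash n$ have $\kappa_1>n-r$. Then $\prod_t(\mathrm{id}-\tau_t)$ acts as zero in $\rho_\kappa$.*

*Proof.* By (R2), $\rho_\kappa$ occurs in the permutation representation on $(r-1)$-tuples. Each such tuple is fixed by some $\tau_t$, and the factors commute. ∎

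Let $V$ have an orthonormal basis $v_A$ indexed by $\ell$-tuples. The group $S_n$ acts on entries. The group $S_\ell$ acts on positions, with $\pi\cdot A$ having $a_t$ in position $\pi(t)$. Then
$$\Phi_{A,A',B}(\sigma)=\langle v_B,\sigma z\rangle,\qquad z=\sum_I(-1)^{|I|}\sum_{\pi\in S_\ell}\chi_\mu(\pi)\,v_{\pi\cdot A^I}.$$

The vector $z$ lies in the $\mu$-isotypic subspace for $S_\ell$. As an $S_n$-module, this subspace is a sum of copies of $\mathrm{Ind}_{S_\ell\times S_{n-\ell}}^{S_n}(\rho_\mu\otimes\mathrm{triv})$. By Pieri's rule (R3), each constituent $\kappa$ has $\kappa_{i+1}\le\mu_i$ for all $i$. So either $\kappa=\lambda$ or $\kappa_1>n-\ell$.

Each transposition $\tau_t=(a_t\ a'_t)$ negates $z$, so $\prod_t(\mathrm{id}-\tau_t)z=2^\ell z$. By Claim 11, $z$ has no component with $\kappa_1>n-\ell$. Thus $z$ is $\lambda$-isotypic, and $\Phi_{A,A',B}$ is a linear combination of the matrix entries of $\rho_\lambda$. This proves the first assertion, and the second follows from (1). ∎

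### 4.2 Proof of part 2

Put $H(A,B)=\sum_\sigma g(\sigma)\phi_{A,B}(\sigma)$. Call $x\in[n]$ *good for $B$* if no $\sigma$ in the support of $g$ has $\sigma(x)\in B$. All but at most $k\ell$ points are good. Each median below ranges over at least $n-2\ell>2k\ell$ points, so a strict majority of them are good.

**Step 1: remove $A'$.** If all entries of $A'$ are good for $B$, the terms with $I\ne\emptyset$ vanish, and $F(A,A',B)=H(A,B)$. Take the median of the estimates of $F$ over $a'_\ell$, then the median of the results over $a'_{\ell-1}$, and so on down to $a'_1$. By induction, each intermediate value is within $\zeta$ of $H(A,B)$ whenever the remaining entries of $A'$ are good. We obtain $H$ on all pairs of $\ell$-tuples to within $\zeta$.

**Step 2: shorten the tuples.** Suppose that we know $H$ on $(j+1)$-tuples to within $\zeta'$. Let $A,B$ be $j$-tuples, and let $x\notin A$ be good for $B$. A support point $\sigma$ maps $A\cup\{x\}$ onto $B\cup\{y\}$ exactly when it maps $A$ onto $B$ and $\sigma(x)=y$. The induced permutation then fixes $j+1$. Writing $Ax$ for $A$ with $x$ appended, we get
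$$H(A,B)=\sum_{y\notin B}H(Ax,By).$$

At most $k$ terms are nonzero. Replace every estimate of magnitude at most $\zeta'$ by zero before summing. The zero terms become exact and the others have error at most $2\zeta'$, so the sum has error at most $2k\zeta'$. The median over all $x\notin A$ has the same accuracy. Repeating this gives $H$ on tuples of every length to within $(2k)^\ell\zeta$.

**Step 3: decode.** Fix $j$-tuples $A,B$ with $j\le m$. For $\pi\in S_j$, let $G(\pi)$ be the marginal of $g$ at the pattern "$\sigma(a_t)=b_{\pi(t)}$ for all $t$". Then $G$ is $k$-sparse. For $B^\tau=(b_{\tau(1)},\dots,b_{\tau(j)})$ we have
$$H(A,B^\tau)=\sum_{\pi\in S_j}G(\pi)\chi_\mu(\tau^{-1}\pi)=(\chi*G)(\tau).$$
Proposition 8 recovers $G$ with error at most $8k\,m!\,(2k)^\ell\zeta=k^{O(\log k)}\zeta$. Patterns with a repeated value have marginal zero, so we have all the required marginals.

All three steps operate on tables of size $n^{O(\ell)}$, which gives the running time. ∎

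## 5 Eigenvalues of the noise

From now on let $\mu=\mu^{(k)}$, $\ell=|\mu|$ and $\lambda=\lambda(n,k):=(n-\ell,\mu)$, with $n\ge4k(\ell+1)$.

**Lemma 12.** *If a noise $\mathcal K$ fixes an expected fraction $\bar f\ge216\,\ell^2/\sqrt n$ of the points, then $c_\lambda(\mathcal K)\ge\bar f^{\,\ell}/4$.*

*Proof.* Let $\xi$ have $fn$ fixed points. The function $\Phi_{A,A',A}$ is a combination of entries of $\rho_\lambda$ and equals $d_\mu$ at the identity. Its average over the conjugacy class of $\xi$ is therefore $d_\mu\chi_\lambda(\xi)/d_\lambda$. Equivalently, we may fix $\xi$ and average over a uniformly random pair $(A,A')$.

Let $E_0$ be the event that $\xi$ fixes every entry of $A$. Let $E_1\supseteq E_0$ be the event $\xi^{-1}(A)\subseteq A\cup A'$. The statistic equals $d_\mu$ on $E_0$ and vanishes outside $E_1$, so
$$\chi_\lambda(\xi)/d_\lambda\ge2\Pr[E_0]-\Pr[E_1].$$
Put $\Delta=3\ell/\sqrt n$. Since $\ell/n\le\Delta$, we have $\Pr[E_0]\ge\max(f-\Delta,0)^\ell$.

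To bound $\Pr[E_1]$, specify the $r$ positions of $A$ that hold points moved by $\xi$. The other positions of $A$ hold fixed points with probability at most $f^{\ell-r}$. Condition on those entries.

For each of the $r$ positions, specify the position in $(A,A')$ that holds its preimage. There are at most $(2\ell)^r$ choices. These $r$ arcs form disjoint paths and cycles with no loops, so they contain a forest with at least $r/2$ arcs. Reveal the entries along this forest. Each arc is satisfied with conditional probability at most $1/(n-2\ell)\le2/n$. Hence
$$\Pr[E_1]\le\sum_r\binom\ell r f^{\ell-r}(2\ell)^r(2/n)^{r/2}\le(f+\Delta)^\ell .$$

If $f\ge8\ell\Delta$, these bounds give $\chi_\lambda(\xi)/d_\lambda\ge(7/4-e^{1/8})f^\ell\ge f^\ell/2$. Otherwise they give $\chi_\lambda(\xi)/d_\lambda\ge-(9\ell\Delta)^\ell$. In both cases
$$\chi_\lambda(\xi)/d_\lambda\ge f^\ell/2-2(9\ell\Delta)^\ell .$$
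Average over $\xi\sim\mathcal K$, apply Jensen's inequality, and use $9\ell\Delta\le\bar f/8$. ∎

For the three named models we use the following eigenvalue computations from [DOS21, Sections 4–6 of the arXiv version]. Symmetric noise has $c_\lambda\ge n^{-\ell}\sum_{j\le n-\ell}p_j$. Heat kernel noise has $c_\lambda\ge\frac12e^{-O(\ell(t+1)/n)}$. For every $\kappa\vdash n$,
$$c_\kappa(\mathcal M_\theta)=\frac{\prod_{(i,j)\in\kappa}(q+j-i)}{q(q+1)\cdots(q+n-1)}.\tag{2}$$

**Lemma 13.** *If $q=e^\theta$ is at distance at least $\eta\in(0,1/2]$ from each of $1,\dots,\ell$, then $|c_\lambda(\mathcal M_\theta)|\ge(4n)^{-\ell}\eta^{h+\sqrt N}$.*

*Proof.* Let $y_1,\dots,y_\ell\in[-\ell,\ell]$ be the values of $j-i$ on the cells of $\lambda$ below its first row. Cancelling the first row in (2) gives
$$c_\lambda(\mathcal M_\theta)=\prod_{t=1}^\ell\frac{q+y_t}{q+n-t}.\tag{3}$$
If $q\ge n$, each factor is at least $1/4$. Otherwise each denominator is at most $2n$. The numerators of magnitude less than $1/2$ all come from one diagonal of $\mu$. There are at most $h+\sqrt N$ of them, and each has magnitude at least $\eta$. ∎

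## 6 The positive results: combining the ingredients

**Proof of Theorem 1.** The function $g_\lambda$ is $k$-sparse. Its support is the set of centers, and its nonzero values have magnitude at least $\beta=\varepsilon\gamma$. By Propositions 6 and 10, it suffices to estimate the means under $P$ of at most $n^{3\ell}$ statistics, each bounded by $\ell!$, to within $\beta k^{-O(\log k)}$. Hoeffding's inequality and a union bound give the stated sample size.

We obtain the centers and an estimate $\tilde g$ supported on them with $\|\tilde g-g_\lambda\|_1\le\beta/4$. If all the noises have the same eigenvalue $c$, then $\tilde g/c$ is positive on the centers and within $\varepsilon/4$ of the weight vector in $\ell_1$. Normalizing $\tilde g$ to have sum 1 gives the weights to within $\varepsilon/2$. ∎

**Proof of Corollary 2.** In each case, Section 5 gives $c_\lambda(\mathcal K_i)\ge n^{-O(\log k)}$. ∎

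**Proof of Theorem 3.** Let $\gamma$ be the bound in Lemma 13. Let $\lambda^+$ be $\lambda$ with the last cell of its first row moved to the end of its second row. Section 4 applies to $\lambda^+$ as well. With $x=e^{-\theta}$, formula (2) gives
$$\frac{c_{\lambda^+}(\mathcal M_\theta)}{c_\lambda(\mathcal M_\theta)}=\frac{1+(\mu_1-1)x}{1+(n-\ell-1)x}.$$
For $x\in[0,1]$, this ratio lies in $[1/n,1]$ and its derivative has magnitude at least $n^{-2}$. As a function of $x$, each factor in (3) is bounded by 1 in magnitude and is $2n$-Lipschitz. So $c_\lambda$ is $2n\ell$-Lipschitz.

Run the algorithm of Theorem 1 for both $\lambda$ and $\lambda^+$, with $\beta=(\varepsilon\gamma/n)^{10}$ and confidence parameter $\delta/2$. For each center, it gives $w_ic_\lambda(\mathcal K_i)$ and $w_ic_{\lambda^+}(\mathcal K_i)$ to within $\beta$. Their ratio determines $e^{-\theta_i}$ to within $O(n^2\beta/(\varepsilon\gamma))$. This determines $c_\lambda(\mathcal K_i)$, and hence $w_i$, to within $O(n^4\beta/(\varepsilon\gamma^2))$. Both errors are at most $\varepsilon$. The running time follows from $h+\sqrt N=O(\sqrt{\log k/\log\log k})$. ∎

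**Proof of Theorem 4.** The representation $\rho_\lambda$ can be realized over $\mathbb R$. A dependence among $2k$ of its matrices would therefore give real $k$-sparse functions $g,g'$ with different supports and $\widehat g(\lambda)=\widehat{g'}(\lambda)$. Take $\beta$ smaller than the magnitudes of all their nonzero values. Propositions 10 and 6 would then compute both supports from the same input, which is a contradiction.

For the last assertion, apply Claim 11 with $r=\lfloor\log k\rfloor+1$. The product there has $2^r\le2k$ terms. ∎

## 7 The identifiability threshold

In this section $\lambda$ ranges over all partitions of $n$. The sum of all transpositions acts as a scalar in every $\rho_\lambda$, which gives a dependence with about $n^2/2$ terms. We show that for a suitable $\lambda$, nothing much shorter exists among a given set of permutations.

### 7.1 The main lemma

**Lemma 14.** *Fix $\alpha>0$ and let $n$ be sufficiently large. For every $S\subseteq S_n$ with $|S|\le n^2$ there is $\lambda\vdash n$ such that the following holds. Every nonzero real $g$ supported on $S$ with $\widehat g(\lambda)=0$ is positive at $(\frac12-\alpha)n^2$ or more points, or negative at that many points.*

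*Proof.* Let $\Gamma$ be the $S\times S$ matrix with entries $\chi_\lambda(\sigma^{-1}\tau)/d_\lambda$. Taking $\rho_\lambda$ unitary, we have $g^{\mathsf T}\Gamma g=\|\widehat g(\lambda)\|_F^2/d_\lambda$. Split $\Gamma$ according to the cycle type of $\sigma^{-1}\tau$:
$$\Gamma=\mathrm{Id}+x_2Q_2+x_3Q_3+x_4Q_4+x_{22}Q_{22}+W.$$
Here $Q_2,Q_3,Q_4,Q_{22}$ are the symmetric zero-one matrices for transpositions, 3-cycles, 4-cycles and double transpositions. The $x$'s are the corresponding values of $\chi_\lambda/d_\lambda$. The matrix $W$ contains the entries for which $\sigma^{-1}\tau$ moves at least five points.

*The norms of $Q_2,Q_3,Q_4$.* A nonidentity permutation has at most three factorizations into two transpositions. It also has $O(n)$ factorizations $\pi=cc'$ into two 3-cycles. Indeed, if $\pi$ fixed two of the points moved by $c'$, then $c$ would be the inverse of $c'$. So $c'$ moves at least two of the at most six points moved by $\pi$.

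The row sums of $Q_2^2$ are therefore $O(n^2)$, and those of $Q_3^2$ are $O(n^3)$. Together with $\|Q_4\|\le|S|$, this gives the operator norm bounds
$$\|Q_j\|=O(n^{j/2})\qquad(j=2,3,4).$$

*The choice of $\lambda$.* Draw $\lambda$ with probability $d_\lambda^2/n!$. By (R1), the mean of $(\chi_\lambda(\pi)/d_\lambda)^2$ is the reciprocal of the size of the conjugacy class of $\pi$.

Suppose that $\pi$ moves $s\ge5$ points. A permutation of those points that commutes with $\pi$ is determined by the image of one point from each cycle, so there are at most $s^{s/2}$ of them. The class of $\pi$ thus has size at least
$$\frac{n(n-1)\cdots(n-s+1)}{s^{s/2}}\ge\Big(\frac n{3\sqrt s}\Big)^s=\Omega(n^5).$$
The last bound is immediate for $s<10$, and for $s\ge10$ it follows from $\sqrt s\le\sqrt n$. Consequently $\mathbf E\|W\|_F^2=O(1/n)$, uniformly in $S$.

Fix a small $\zeta>0$. By Kerov's theorem (R6), the probability that $|x_j|\le\zeta n^{-j/2}$ for $j=2,3,4$ tends to a positive limit. By Markov's inequality, for large $n$ some $\lambda$ satisfies these three bounds and also $\|W\|_F\le\zeta$. Fix such a $\lambda$.

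*The remaining term.* Squaring the sum of all transpositions and applying $\rho_\lambda$ gives
$$\binom n2^2x_2^2=\binom n2+6\binom n3x_3+6\binom n4x_{22}.$$
Hence $x_{22}=-(2+O(\zeta))/n^2$, which is negative.

Suppose that $g$ is positive at no more than $r$ points and negative at no more than $r$ points. Write $g_+$ and $g_-$ for its positive and negative parts. Then
$$g^{\mathsf T}Q_{22}g\le\|g_+\|_1^2+\|g_-\|_1^2\le r\|g\|_2^2 .$$
If $\widehat g(\lambda)=0$, it follows that
$$0=g^{\mathsf T}\Gamma g\ge\Big(1-O(\zeta)-(2+O(\zeta))\frac r{n^2}\Big)\|g\|_2^2 .$$
For $g\ne0$ this forces $r\ge(\frac12-O(\zeta))n^2$. Choose $\zeta$ small in terms of $\alpha$. ∎

### 7.2 Proof of Theorem 5

**Identifiability.** Take two $k$-mixtures that are equal as distributions, with $k\le n^2/2$. Let $S$ be the union of their centers, and choose $\lambda$ by Lemma 14. By (1), the difference $g=g_\lambda-g'_\lambda$ satisfies $\widehat g(\lambda)=0$.

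For positive noises, $g$ takes each sign at no more than $k$ points, so $g=0$ if $k<(\frac12-\alpha)n^2$. For invertible noises, $g$ is $2k$-sparse, so $g=0$ if $2k<(\frac12-\alpha)n^2$. In both cases the supports of $g_\lambda$ and $g'_\lambda$ are the two sets of centers, so these sets agree.

**Failure for positive noise.** Let $\mathcal K$ be the identity with probability $2/3$ and a uniformly random transposition otherwise. Its eigenvalues are at least $1/3$. The distribution $\mathcal K$ is both a mixture with one center and a noiseless mixture with $\binom n2+1$ centers. So $k_{\rm pos}(n)\le\binom n2$.

**Failure for invertible noise.** Split the transpositions into two sets $T_1,T_2$ whose sizes differ by at most one. Let $\mathbf 1_T$ be the indicator of all transpositions. Then
$$f:=\tfrac12\mathbf 1_{\rm id}+\sum_{\tau\in T_1}\mathbf 1_\tau=\big(\mathbf 1_T+\tfrac12\mathbf 1_{\rm id}\big)-\sum_{\tau\in T_2}\mathbf 1_\tau .$$
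Each side has the form $\sum_{i=1}^r z_i*\mathbf 1_{\sigma_i}$ with class functions $z_i$. The centers are $T_1\cup\{\mathrm{id}\}$ on the left and $T_2\cup\{\mathrm{id}\}$ on the right. By (R5), each $z_i$ acts in every irreducible representation as $\pm1$ or as an integer plus $\frac12$, and so never as zero.

Let $U$ be the uniform distribution. On each side, use weights $1/r$ and noises
$$\mathcal K_i=U+\zeta r\,(z_i-z_i*U).$$
For small $\zeta>0$ these are probability distributions, and they are invertible. Both mixtures equal $U+\zeta(f-f*U)$, but their centers differ. So $k_{\rm inv}(n)\le\lceil\frac12\binom n2\rceil$. ∎

## Appendix A. Facts from representation theory

Facts (R1)–(R5) are classical; see [Sag01, Sta99].

**(R1) Orthogonality.** The irreducible characters of $S_j$ are real and orthonormal under the uniform distribution. We have $\chi_\nu*\chi_\nu=(j!/d_\nu)\chi_\nu$, and $\chi_\nu*\chi_\kappa=0$ for $\nu\ne\kappa$. Also, $\sum_\nu\chi_\nu(\pi)^2$ equals $j!$ divided by the size of the class of $\pi$.

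**(R2) Branching.** Restricting $\rho_\nu$ from $S_j$ to $S_{j-1}$ gives the sum over the diagrams obtained by removing one cell. Inducing it to $S_{j+1}$ gives the sum over those obtained by adding one cell.

**(R3) Pieri's rule.** For $\mu\vdash\ell$, the constituents of $\mathrm{Ind}_{S_\ell\times S_{n-\ell}}^{S_n}(\rho_\mu\otimes\mathrm{triv})$ are the $\kappa\vdash n$ with $\kappa_1\ge\mu_1\ge\kappa_2\ge\mu_2\ge\cdots$.

**(R4) Characters and dimensions.** If $\pi$ consists of an $r$-cycle and a permutation $\pi'$ of the other points, then $\chi_\nu(\pi)=\sum\pm\chi_{\kappa}(\pi')$. The sum is over the $\kappa$ obtained from $\nu$ by removing a rim hook of length $r$. The dimension $d_\nu$ counts standard tableaux and equals $|\nu|!$ divided by the product of the hook lengths.

**(R5) Transpositions.** The sum of all transpositions acts in $\rho_\lambda$ as the integer $\sum_{(i,j)\in\lambda}(j-i)$.

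**(R6) Kerov's central limit theorem** [IO02, §6]. Draw $\lambda\vdash n$ with probability $d_\lambda^2/n!$, and let $x_j$ be the value of $\chi_\lambda/d_\lambda$ at a $j$-cycle. As $n\to\infty$, any fixed finite collection of the variables $n^{j/2}x_j$, $j\ge2$, converges jointly in distribution to independent centered Gaussians with variances $j$.
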